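# Harmonic Sieving: Generating Solution Paths with Provably Small Reduced Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive sieving (AS) strategy of Lin, Yuan, Sun and Toh generates the solution path of a sparse convex model by solving reduced problems. Its convergence theorem gives finite termination, but does not show that the reduced problems are smaller than the original one. We propose a randomized harmonic sieving strategy that has such a guarantee. It applies to every convex regularizer that is invariant under permutations within $l$ groups of features, including the exclusive lasso, the elastic net and SLOPE, and it extends to the fused lasso. With $m$ observations and $s$-sparse solutions, every reduced problem for a permutation-invariant regularizer has $O(s(m+l)\log(s(m+l)))$ variables, whatever the number $n$ of features. A path with $k+1$ grid points, along which features enter the support $K$ times, takes $k+O(1+K\log n)$ reduced problems in expectation. Neither bound depends on the accuracy or on the conditioning. For arbitrary convex regularizers, a second strategy with a more expensive sieving step finds an exact solution in an expected $\log_2\binom ns+3$ rounds or fewer, using at most $(2m+3)s$ features per round.

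**Keywords:** adaptive sieving, solution path, exclusive lasso, symmetric regularizer, random sampling

**AMS subject classification:** 90C06, 90C25, 68W20

## 1 Introduction

We consider sparse learning models of the form

$$\min_{x\in\mathbb R^n}\ \big\{F_\lambda(x):=\Phi(x)+\lambda p(x)\big\},\tag{$\mathrm P_\lambda$}$$

to be solved on a grid $\lambda_0>\dots>\lambda_k>0$. The loss $\Phi$ is convex and continuously differentiable. The regularizer $p$ is closed, proper and convex, with $p(0)<\infty$. The main case is $\Phi(x)=h(Ax)-\langle c,x\rangle$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$.

Lin, Yuan, Sun and Toh [1] proposed adaptive sieving (AS) for this task. AS solves the model on a subset of the features, adds the features that violate the Karush–Kuhn–Tucker (KKT) condition, and repeats. Their main result [1, Proposition 2 and Theorem 1] is that AS stops after finitely many rounds, with KKT residual at most $\epsilon$ at every grid point. Yuan, Lin, Sun and Toh [2] later based the test on the proximal residual and added only its largest entries. Bai, Poon and Liang [3] developed a version for overlapping groups. In these analyses, termination follows because a subset of $\{1,\dots,n\}$ cannot grow forever. This permits $n$ rounds per grid point and reduced problems with $n$ variables.

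Quantitative guarantees are known for related working set methods. Johnson and Guestrin [4] guarantee a prescribed amount of progress per round. For the lasso with an $s$-sparse solution, Cheng and Wong [5] obtain working sets of size $O(\varepsilon^{-1}s\log s\log\varepsilon^{-1})$, where $\varepsilon$ is a normalized objective error.

The work closest to ours is Clarkson's algorithm [6] and its extensions to LP-type problems [7, 8]. It samples constraints according to weights and increases the weights of the violated ones. Its analysis needs *every* reduced problem to have a small basis. This holds for the lasso and the exclusive lasso. For these two models, at a single $\lambda$ and with exact solves, Clarkson's method already gives bounds of the kind proved below. It fails for the elastic net and SLOPE, where a reduced solution may use all of its features even if the true solution uses only one.

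Our contributions are as follows.

1. We propose *harmonic sieving*, which reweights features by their ranks in the gradient. For every convex regularizer that is symmetric within $l$ groups, it meets the same residual bound as [1, Theorem 1]. All its reduced problems have $O(s(m+l)\log(s(m+l)))$ variables. The expected number of working sets for the *whole path* is $O(1+K\log n)$, however fine the grid, where $K$ counts entries into the support (Theorem 1). The reduced problems have the same form as in [1] and may be solved inexactly. Each sieving step costs one sort.
2. We bound both the sizes and the number of rounds for *every* convex regularizer (Theorem 2). Here the sieving step enumerates candidate supports, so the result bounds the accesses to the loss and not the running time. A polynomial-time version would solve an NP-hard problem.
3. We show that neither rules based on the set of KKT violators, such as Clarkson's, nor deterministic gradient-based rules, such as those of [1, 2], can achieve the bounds of Theorem 1.

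The reduced problems must be solved more accurately than in [1]. Remark 1 shows that some such tightening is unavoidable.

Several ingredients are borrowed. The multiplicative reweighting scheme is Clarkson's [6], and large multipliers with a uniform sampling bound appear in [8]. Mixing with the uniform distribution is the fixed-share device of Herbster and Warmuth [9]. The double sample is due to Vapnik and Chervonenkis [10]. Rearrangement arguments for sparse symmetric problems appear in Beck and Hallak [11]. To our knowledge, the harmonic update and Propositions 2 and 3, which replace the small-basis assumption, are new.

Section 2 presents and analyzes harmonic sieving. Section 3 treats general regularizers, and Section 4 proves the two impossibility results. Section 5 concludes.

**Notations and preliminaries:** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. As in [1], the solution set of $(\mathrm P_\lambda)$ is assumed nonempty and compact, so $F_\lambda$ has compact level sets. Accuracy is measured by the residual

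$$R_\lambda(x):=x-\operatorname{Prox}_{\lambda p}(x-\nabla\Phi(x)).$$

Let $\Gamma$ be an affine subspace of dimension at most $m$, where $1\le m\le n$, that contains all gradients of $\Phi$. For $\Phi(x)=h(Ax)-\langle c,x\rangle$, take $\Gamma=A^T\mathbb R^m-c$. For $I\subseteq[n]$, a *reduced solution with error $\delta$* is a point

$$x\in\arg\min\big\{F_\lambda(y)-\langle\delta,y\rangle \mid \operatorname{supp}y\subseteq I\big\}.\tag{1}$$

Given $\epsilon\ge0$, we fix $\nu\ge0$ such that, for each $\lambda$ on the grid,

$$F_\lambda(x)\le\min F_\lambda+\nu\quad\Longrightarrow\quad\|R_\lambda(x)\|\le\epsilon.\tag{2}$$

The value $\nu=0$ always works. If $\epsilon>0$, some $\nu>0$ works, because the level sets are compact and $R_\lambda$ is continuous and vanishes on the solution set.

If $\nabla\Phi$ is $L$-Lipschitz with $L\ge1$, one can take $\nu=\epsilon^2/(2L)$. Indeed, $R=R_\lambda(x)$ satisfies $R-\nabla\Phi(x)\in\lambda\partial p(x-R)$. Hence $F_\lambda(x-tR)\le F_\lambda(x)-t\|R\|^2+Lt^2\|R\|^2/2$ for $t\in[0,1]$, and we take $t=1/L$.

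## 2 A harmonic sieving strategy

Let $\mathcal G=\{g_1,\dots,g_l\}$ be a partition of $[N]$. A *rearrangement* of $z\in\mathbb R^N$ is obtained by permuting its entries within each group. Throughout this section we assume the following.

**Assumption 1.** There are a function $q:\mathbb R^N\to(-\infty,+\infty]$, invariant under rearrangements, and a matrix $M\in\mathbb R^{n\times N}$ with at most $\kappa$ nonzeros in each column $M_j$, such that $p(Mz)\le q(z)$ for all $z$. For each $i$, some solution $\bar x^i$ of $(\mathrm P_{\lambda_i})$ can be written as $\bar x^i=M\bar z^i$ with $p(\bar x^i)=q(\bar z^i)$.

The basic case is a regularizer that is itself invariant. Then $q=p$, $M$ is the identity, $N=n$, $\kappa=1$, and $\bar z^i=\bar x^i$ is any solution. Further examples are given in Section 2.3.

Put $S_i=\operatorname{supp}\bar z^i$, let $s\ge\max\{1,|S_0|,\dots,|S_k|\}$, and define

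$$K:=|S_0|+\sum_{i=1}^k|S_i\setminus S_{i-1}|.$$

Let $D$ be an upper bound on $\|Mz\|$ over all rearrangements $z$ of $\bar z^0,\dots,\bar z^k$. We assume nothing about the sparsity of reduced solutions.

### 2.1 The harmonic sieving strategy

The strategy samples each index $j\in[N]$ with a probability $\pi_j$. Let $Q$ be the sample and let $U=\{j\mid\pi_j<1\}$. Every index outside $U$ belongs to $Q$.

Given scores $v\in\mathbb R^N$, write $j'\prec j$ if $v_{j'}<v_j$, or if $v_{j'}=v_j$ and $j'<j$. For an index $j\in U$ in the group $g$, define

$$\rho_j^+:=1+|\{j'\in Q\cap U\cap g\mid j'\prec j\}|,\qquad \rho_j^-:=1+|\{j'\in Q\cap U\cap g\mid j\prec j'\}|.$$

The *rank* of $j$ is $\rho_j:=\min\{\rho_j^+,\rho_j^-\}$. It is the position of $j$ relative to the sample, counted from the nearer end.

**Algorithm 1. Harmonic sieving for $(\mathrm P_\lambda)$**

**Input:** $\lambda_0,\dots,\lambda_k$, a tolerance $\epsilon\ge0$, a budget $r\ge2$ and a multiplier $\beta\ge1$.

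**Output:** a solution path $x^*(\lambda_0),\dots,x^*(\lambda_k)$.

**Initialization:** set $i=0$ and $\mu_j=1/N$ for all $j\in[N]$.

**Step 1.** Put $\pi_j=\min\{1,r\mu_j\}$. Form $Q$ by including each $j$ independently with probability $\pi_j$, and redraw until $|Q|\le2r$. Set $I=\bigcup_{j\in Q}\operatorname{supp}M_j$.

**Step 2.** Compute a reduced solution (1) for $\lambda=\lambda_i$ whose error satisfies

$$\|\delta\|\,(\|x\|+D)\le\nu.\tag{3}$$

If $\|R_{\lambda_i}(x)\|>\epsilon$, go to Step 3. Otherwise set $x^*(\lambda_i)=x$. Stop if $i=k$. If $i<k$, increase $i$ by one and repeat Step 2 with the same $I$.

**Step 3.** Compute the ranks for the scores $v=M^T\nabla\Phi(x)$. Put

$$\tilde\mu_j=\begin{cases}\mu_j(1+\beta/\rho_j),&j\in U,\\ \mu_j,&j\notin U,\end{cases}\qquad\text{and then}\qquad \mu_j\leftarrow\Big(1-\frac1r\Big)\frac{\tilde\mu_j}{\|\tilde\mu\|_1}+\frac1{rN}.$$

Return to Step 1.

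A *round* begins at each execution of Step 1. If there are $T$ rounds, the algorithm uses $T$ working sets and solves $k+T$ reduced problems, with one full gradient and one residual evaluation for each. At all times, $\mu$ is a probability vector with $\mu_j\ge1/(rN)$.

### 2.2 Convergence properties

We first show that a reduced solution is nearly optimal if the working set contains a good substitute for a true solution.

**Proposition 1.** *Let $x$ satisfy (1), let $\gamma=\nabla\Phi(x)$, and let $\bar x$ solve $(\mathrm P_\lambda)$. Suppose that $\operatorname{supp}y\subseteq I$ and*

$$\langle\gamma,y\rangle+\lambda p(y)\le\langle\gamma,\bar x\rangle+\lambda p(\bar x)+\zeta .$$

*Then $F_\lambda(x)\le F_\lambda(\bar x)+\zeta+\|\delta\|\,\|x-y\|$.*

*Proof.* Compare $x$ with $x+t(y-x)$ in (1), use the convexity of $p$, and let $t\downarrow0$. This gives

$$\langle\gamma,y-x\rangle+\lambda p(y)\ge\lambda p(x)+\langle\delta,y-x\rangle.$$

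By the convexity of $\Phi$ and the hypothesis,

$$F_\lambda(\bar x)\ge\Phi(x)+\langle\gamma,\bar x-x\rangle+\lambda p(\bar x)\ge\Phi(x)+\langle\gamma,y-x\rangle+\lambda p(y)-\zeta\ge F_\lambda(x)+\langle\delta,y-x\rangle-\zeta.\qquad\square$$

The next proposition explains the factor $1/\rho_j$ in Step 3. If no substitute exists, the support need not contain an index of rank one. However, for some $t$ it contains $t$ indices of rank at most $t$.

**Proposition 2.** *For any $\bar z,v\in\mathbb R^N$, at least one of the following holds.*

*(a) For some $t\ge1$, there are $t$ indices $j\in U\cap\operatorname{supp}\bar z$ with $\rho_j\le t$.*

*(b) Some rearrangement $z$ of $\bar z$ satisfies $\operatorname{supp}z\subseteq Q$ and $\langle v,z\rangle\le\langle v,\bar z\rangle$.*

*Proof.* Suppose that (a) fails, and fix a group $g$. List $Q\cap U\cap g$ as $u_1\prec\dots\prec u_b$. List the indices in $U\cap g$ where $\bar z$ is positive as $j_1\prec\dots\prec j_a$, and those where it is negative as $j'_1\succ\dots\succ j'_{a'}$.

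Every rank in this group is at most $b+1$. Hence $a+a'\le b$, since otherwise (a) would hold with $t=b+1$.

Next, $u_t\prec j_t$ for every $t\le a$. Otherwise at most $t-1$ of $u_1,\dots,u_b$ would precede $j_t$, and $j_1,\dots,j_t$ would all have rank at most $t$. The same argument from the other end gives $j'_t\prec u_{b+1-t}$ for every $t\le a'$.

Since $a+a'\le b$, the map $j_t\mapsto u_t$, $j'_t\mapsto u_{b+1-t}$ is injective. Extend it to a permutation of $U\cap g$ and move the entries of $\bar z$ accordingly. No positive entry moves to a larger score, and no negative entry moves to a smaller score. All these nonzero entries land in $Q$.

Do this in every group. The entries outside $U$ stay in place, and their indices already belong to $Q$. This proves (b). $\square$

We must also control the total weight added in Step 3. For $\gamma\in\Gamma$, let $\rho_j(\gamma)$ denote the rank for the scores $M^T\gamma$, and put

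$$H:=\max_{\gamma\in\Gamma}\sum_{j\in U}\frac{\pi_j}{\rho_j(\gamma)}.$$

The maximum is needed because the gradient used in Step 3, and the grid point at which it is computed, both depend on the sample.

**Proposition 3.** *For any probability vector $\mu$, the sample of Step 1 satisfies*

$$\mathbb E H\le26(m+l)\ln(1+2r).$$

*Proof.* We first consider a single draw, without the condition $|Q|\le2r$. Define $H^+$ and $H^-$ like $H$, with $\rho_j^+$ and $\rho_j^-$ in place of $\rho_j$. Then $H\le H^++H^-$.

For $j\in U$, let $X_j$ be the indicator of $j\in Q$. Let $X'$ be an independent copy of $X$, and put $Z=X+X'$ and $V=\{j\in U\mid Z_j>0\}$. Ranks are still computed from $X$. Since $\pi_j=\mathbb EX'_j$ and $X'_j\le Z_j$, Jensen's inequality gives

$$\mathbb EH^+\le\mathbb E\max_{\gamma\in\Gamma}\sum_{j\in V}\frac{Z_j}{\rho_j^+(\gamma)}.\tag{4}$$

Condition on $Z$. The variables $X_j$, $j\in V$, are then independent Bernoulli variables with means $Z_j/2$. Fix an order on $V$ and reveal them in that order. The number $\rho_j^+$ is determined before $X_j$ is revealed.

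With $c_0=1-e^{-1}$, we have $1-e^{-t}\ge c_0t$ on $[0,1]$. Therefore

$$\mathbb E\big[e^{-X_j/\rho_j^+}\ \big|\ Z,\ (X_{j'})_{j'\prec j}\big]=1-\frac{Z_j}2\big(1-e^{-1/\rho_j^+}\big)\le\exp\Big(-\frac{c_0Z_j}{2\rho_j^+}\Big).$$

By successive conditioning, the variable

$$Y_\prec:=\frac{c_0}2\sum_{j\in V}\frac{Z_j}{\rho_j^+}-\sum_{j\in V}\frac{X_j}{\rho_j^+}$$

satisfies $\mathbb E[e^{Y_\prec}\mid Z]\le1$.

The order that $\gamma$ induces on $V$ is determined by $b=\binom{|V|}2$ linear inequalities in $\gamma$. In dimension at most $m$, such inequalities have at most $\sum_{t\le m}\binom bt\le(1+|V|)^{2m}$ truth patterns. Taking the maximum and the sum over the induced orders, we obtain

$$\mathbb E\big[\max_\prec Y_\prec\mid Z\big]\le\ln\sum_\prec\mathbb E[e^{Y_\prec}\mid Z]\le2m\ln(1+|V|).\tag{5}$$

For every order, the sampled indices of $U$ in one group have $\rho^+$-values $1,2,3,\dots$. Also $\sum_{t=1}^a1/t\le\ln(1+2a)$. Hence

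$$\sum_{j\in V}X_j/\rho_j^+\le l\ln(1+2|Q|).\tag{6}$$

We have $\mathbb E|Q|\le r$ and $\mathbb E|V|\le2r$. Combining (4)–(6) with the concavity of the logarithm gives

$$\mathbb EH^+\le\frac2{c_0}(2m+l)\ln(1+2r)\le6.5\,(m+l)\ln(1+2r).$$

Reversing the orders gives the same bound for $H^-$. Finally, $\Pr(|Q|\le2r)\ge1/2$ by Markov's inequality. Conditioning on this event therefore at most doubles the expectation of $H\ge0$. $\square$

These three propositions give our main result.

**Theorem 1.** *Suppose that Assumption 1 holds and*

$$r\ge\frac{56\,\beta}{\ln(1+\beta)}\;s\,(m+l)\ln(1+2r).\tag{7}$$

*Then Algorithm 1 terminates almost surely, and its output satisfies*

$$\|R_{\lambda_i}(x^*(\lambda_i))\|\le\epsilon,\qquad i=0,1,\dots,k.$$

*Every reduced problem has at most $2\kappa r$ variables. The number $T$ of rounds for the whole path satisfies*

$$\mathbb ET\le2+2K\,\frac{\ln(rN)}{\ln(1+\beta)}.$$

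*Proof.* The residual bound and the size bound hold by construction, so it remains to bound $T$. We follow the potential

$$\Psi:=\sum_{j\in S_i}\ln(1/\mu_j)\ge0,$$

where $i$ is the current grid index. Each term lies in $[0,\ln(rN)]$. Thus the initial value of $\Psi$ and all increases caused by changes of $i$ add up to at most $K\ln(rN)$.

Consider an execution of Step 3 at the index $i$. Apply Proposition 2 to $\bar z^i$ and $v=M^T\gamma$, where $\gamma=\nabla\Phi(x)$. Suppose that (b) holds. Then $y=Mz$ is supported on $I$ and satisfies

$$\|y\|\le D,\qquad\langle\gamma,y\rangle\le\langle\gamma,\bar x^i\rangle,\qquad p(y)\le q(z)=q(\bar z^i)=p(\bar x^i).$$

Proposition 1 and (3) give $F_{\lambda_i}(x)\le\min F_{\lambda_i}+\nu$. By (2), $x$ would have been accepted in Step 2, which is a contradiction. Hence (a) holds for some $t$, and

$$\prod_{j\in S_i}\frac{\tilde\mu_j}{\mu_j}\ge\Big(1+\frac\beta t\Big)^t\ge1+\beta.$$

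Since $\mu_j=\pi_j/r$ on $U$, we also have $\|\tilde\mu\|_1\le1+\beta H/r$. Moreover, $-\ln(1-1/r)\le2/r$. Therefore Step 3 changes $\Psi$ by at most

$$-\ln(1+\beta)+\frac sr(\beta H+2).$$

Let $H_t$ be the value of $H$ in round $t$, and put $T_u=\min\{T,u\}$ for an integer $u\ge1$. The first $T_u-1$ rounds end in Step 3. Since $\Psi\ge0$,

$$(T_u-1)\ln(1+\beta)\le K\ln(rN)+\frac sr\sum_{t=1}^u\mathbf 1_{\{T\ge t\}}(\beta H_t+2).\tag{8}$$

The event $\{T\ge t\}$ is determined before the sample of round $t$ is drawn. On this event, Proposition 3 and (7) show that the conditional expectation of $(s/r)(\beta H_t+2)$, given the earlier rounds, is at most

$$\frac{28\,\beta s(m+l)\ln(1+2r)}r\le\frac12\ln(1+\beta).$$

Taking expectations in (8) yields $\mathbb ET_u\le2+2K\ln(rN)/\ln(1+\beta)$. Letting $u\to\infty$ completes the proof. $\square$

For $N=n$ and $\kappa=1$, the least $r\ge 2$ satisfying (7) gives the bounds in Table 1.

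**Table 1.** Two choices of the multiplier.

| Multiplier | Variables per reduced problem | Expected number of reduced problems |
|---|---|---|
| $\beta=1$ | $O\big(s(m+l)\log(s(m+l))\big)$ | $k+O(1+K\log n)$ |
| $\beta=n^\alpha$, with $\alpha\in(0,1)$ fixed | $O\big(n^\alpha s(m+l)\big)$ | $k+O(1+K)$ |

### 2.3 Practical implementations

**Symmetric regularizers.** The regularizers in Table 2 satisfy Assumption 1 with $N=n$ and $\kappa=1$. For the weighted exclusive lasso, take $M=\operatorname{Diag}(w)^{-1}$. For the others, $M$ is the identity. Invariant convex constraints that admit the origin, such as $x\ge0$ or $\sum_jx_j=0$, may be added to $p$. For the exclusive lasso, the reduced problems are those solved by the PPDNA in [1].

**Table 2.** Regularizers covered by Theorem 1. The parameters $\eta$ and $\eta_j$ are nonnegative.

| Regularizer | $p(x)$ | Groups |
|---|---|---|
| weighted exclusive lasso | $\sum_j\lVert w_{g_j}\circ x_{g_j}\rVert_1^2$ | $l$ |
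| lasso, elastic net | $\lVert x\rVert_1+\eta\lVert x\rVert^2$ | $1$ |
| SLOPE | $\sum_j\eta_j\lvert x\rvert_{(j)}$, with $\eta_1\ge\dots\ge\eta_n$ | $1$ |
| clustered lasso | $\lVert x\rVert_1+\eta\sum_{j<j'}\lvert x_j-x_{j'}\rvert$ | $1$ |
| sparse group lasso | $\lVert x\rVert_1+\sum_j\eta_j\lVert x_{g_j}\rVert$ | $l$ |

**The fused lasso.** Let $p(x)=\|x\|_1+\eta\sum_{j<n}|x_j-x_{j+1}|$, and suppose that the solutions have at most $s$ nonzeros. Take $l=1$ and $q=\|\cdot\|_1$. Let the columns of $M$ be $\mathbf 1_J/p(\mathbf 1_J)$, where $J$ ranges over the intervals of length at most $s$. Then $p(Mz)\le q(z)$, because $p$ is a norm.

To represent a solution $\bar x$, write

$$\bar x=\int_0^\infty\big(\mathbf 1_{\{\bar x>t\}}-\mathbf 1_{\{\bar x<-t\}}\big)\,dt$$

and split each level set into maximal intervals. Both terms of $p$ are additive under this decomposition, so it gives $\bar x=M\bar z$ with $\|\bar z\|_1=p(\bar x)$. An interval that occurs is determined by any index at which $|\bar x|$ is smallest on it. Thus $\bar z$ has at most $s$ nonzeros, and Theorem 1 applies with $N\le ns$ and $\kappa=s$.

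**Many small blocks.** Let $p(x)=q(w_1\|x_{B_1}\|,\dots,w_N\|x_{B_N}\|)$, where $w>0$, the blocks $B_j$ partition $[n]$ and have size at most $\kappa$, and $q$ is invariant. This covers the group lasso with $l=1$, for any number of blocks. Sample blocks in place of columns, and use $v_j=-\|\gamma_{B_j}\|/w_j$ and $\bar z_j=w_j\|\bar x_{B_j}\|$.

Given $z$ from Proposition 2(b), let $y_{B_j}$ have length $z_j/w_j$ and point opposite to $\gamma_{B_j}$, in any direction if $\gamma_{B_j}=0$. Then $p(y)=p(\bar x)$ and

$$\langle\gamma,y\rangle=\langle v,z\rangle\le\langle v,\bar z\rangle\le\langle\gamma,\bar x\rangle.$$

It suffices to take $D\ge\max_i\|\bar z^i\|/\min_jw_j$.

The orders in (5) are now determined by $b=\binom{|V|}{2}$ quadratic polynomials. For $b\ge m$, these have at most $(16eb/m)^m$ sign patterns by Warren's bound, in the form given in [12]. For $b<m$, they have at most $3^b$. Both numbers are at most $(1+|V|)^{4m}$, so Theorem 1 holds with $2m$ in place of $m$.

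**Combination with AS.** The proof only uses that $I$ contains the supports of the sampled columns. One may add any further features, such as the previous support or the largest residual entries used in [2]. The bound on $T$ is unchanged.

**Choice of the parameters.** For the exclusive lasso with $h\ge0$ and $c=0$, we have $\lambda_i\|\bar z^i\|^2\le\lambda_ip(\bar x^i)\le h(0)$. Hence $D=\sqrt{h(0)/\lambda_k}/\min_jw_j$ is valid.

In general, if $\nu>0$ and $D$ are unknown, require $\|\delta\|(1+\|x\|)\le2^{-t}$ in round $t$. Then (3) holds once $t\ge\log_2(\max\{1,D\}/\nu)$. Theorem 1 bounds the remaining rounds, because its proof applies to any starting probability vector with $\mu_j\ge1/(rN)$.

If $s$ is unknown, take $\beta=1$ and a guess $\hat s=1$, and choose $r$ from (7) using $\hat s$. Group the rounds that start at one grid point into batches of length $\lceil4+4\hat s\log_2(rN)\rceil$. Given $\xi\in(0,1/2]$, double $\hat s$ whenever $\lceil\log_2((k+1)/\xi)\rceil$ consecutive batches with the current guess fail at that point. Once $\hat s\ge s$, each batch fails with conditional probability at most $1/2$, by Theorem 1 and Markov's inequality. With probability at least $1-\xi$, the guess therefore stays below $2s$. On this event, each grid point takes $O(s\log(rN)\log((k+1)/\xi))$ rounds.

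**Remark 1.** The inner tolerance $\|\delta\|\le\epsilon/\sqrt2$ of [1] is too loose for any size bound that is sublinear in $n$. For $\epsilon>0$, take

$$\Phi(x)=\tfrac12\Big(n^{-1/2}\sum_jx_j-2\epsilon\Big)^2,\qquad\lambda p(x)=\frac{\|x\|_1^2}{4n}.$$

Here $L=m=l=s=1$ and $\|R_\lambda(0)\|=4\epsilon/3$. Yet for every $I$ with $|I|\le n/8$, the point $x=0$ satisfies (1) with $\|\delta\|=2\epsilon\sqrt{|I|/n}\le\epsilon/\sqrt2$.

## 3 A sieving strategy for general convex regularizers

Without symmetry, entries cannot be moved from one feature to another. We therefore sieve whole supports. This section does not use Assumption 1, and it treats one value of $\lambda$ at a time.

Let $\bar x$ solve $(\mathrm P_\lambda)$, and let $D>0$ satisfy $\|\bar x\|\le D$. Let $\mathcal C_0$ be a family of subsets of $[n]$ of size at most $s$, one of which, denoted by $S$, contains $\operatorname{supp}\bar x$. If $\bar x$ is $s$-sparse, the family of all $s$-element sets will do. For $B\in\mathcal C_0$, define

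$$\mathcal E_B:=\{(y,\tau)\mid\operatorname{supp}y\subseteq B,\ \|y\|\le D,\ \tau\ge\lambda p(y)\},\qquad\sigma_B(\gamma):=\min_{(y,\tau)\in\mathcal E_B}\{\langle\gamma,y\rangle+\tau\}.$$

The function $\sigma_B$ is finite and $D$-Lipschitz. Evaluating it does not involve the loss.

**Algorithm 2. Support sieving for $(\mathrm P_\lambda)$**

**Initialization:** set $\mathcal C=\mathcal C_0$.

**Step 1.** Draw $B_1,\dots,B_r$ independently and uniformly from $\mathcal C$. Put $I=B_1\cup\dots\cup B_r$.

**Step 2.** Compute a point $x$ supported on $I$ and a vector $\hat\gamma$ by variant (A) or (B) below. If $\|R_\lambda(x)\|\le\epsilon$, return $x$.

**Step 3.** Keep only the sets $B\in\mathcal C$ with $\sigma_B(\hat\gamma)<\min_t\sigma_{B_t}(\hat\gamma)$. Return to Step 1.

*Variant (A): ordinary reduced problems, for $\nu>0$.* Let $G$ bound $\|\nabla\Phi\|$ on the compact set $\{F_\lambda\le F_\lambda(0)+\nu\}$. Fix a $\nu/(4D)$-net $\mathcal N$ of $\{\gamma\in\Gamma\mid\|\gamma\|\le G\}$ with at most $(1+8GD/\nu)^m$ points, which exists by the usual volume bound. Take

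$$r=\lceil2+2m\ln(1+8GD/\nu)\rceil.$$

Let $x$ satisfy (1) with $\|\delta\|(\|x\|+D)\le\nu/2$. Let $\hat\gamma$ be a point of $\mathcal N$ nearest to $\nabla\Phi(x)$.

*Variant (B): convexified reduced problems, for any $\epsilon\ge0$.* Take $r=2m+3$. Let $(x,\tau)$ be an exact solution of

$$\min\big\{\Phi(y)+\tau'\mid(y,\tau')\in\operatorname{conv}(\mathcal E_{B_1}\cup\dots\cup\mathcal E_{B_r})\big\},\tag{9}$$

and let $\hat\gamma=\nabla\Phi(x)$.

The sets $\mathcal E_B$ are nonempty, closed and convex, with a common recession cone. Hence the convex hull in (9) is closed [13, Corollary 9.8.1]. The objective is level-bounded on it, so the minimum is attained. Convexifying over small supports is also the idea behind the $k$-support norm [14].

**Proposition 4.** *In either variant, Step 3 never discards $S$. Moreover, the expected fraction $f$ of the current family $\mathcal C$ that passes the test of Step 3 is at most $1/2$.*

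*Proof.* Write $\gamma=\nabla\Phi(x)$.

*Variant (A).* Comparing $x$ with $0$ in (1) gives $F_\lambda(x)\le F_\lambda(0)+\nu/2$. Hence $\|\gamma-\hat\gamma\|\le\nu/(4D)$. If $S$ fails the test, then $\sigma_{B_t}(\gamma)\le\sigma_S(\gamma)+\nu/2$ for some $t$. Apply Proposition 1 with $\zeta=\nu/2$ to a point $y$ attaining $\sigma_{B_t}(\gamma)$. We obtain $F_\lambda(x)\le F_\lambda(\bar x)+\nu$, so the algorithm has already stopped in Step 2.

For a fixed point of $\mathcal N$, sort $\mathcal C$ by increasing $\sigma_B$. If more than a fraction $a$ passes the test, then none of the first $\lceil a|\mathcal C|\rceil$ sets was drawn. This has probability at most $e^{-ar}$. A union bound over $\mathcal N$ gives

$$\mathbb Ef\le\int_0^\infty\min\{1,|\mathcal N|e^{-ar}\}\,da=\frac{1+\ln|\mathcal N|}r\le\frac12.$$

*Variant (B).* The first-order condition for (9), which is necessary and sufficient, reads $\langle\gamma,x\rangle+\tau=\min_t\sigma_{B_t}(\gamma)$. Thus $B$ passes the test exactly when adding $\mathcal E_B$ strictly lowers the optimal value of (9). Convexity of $p$ gives $\tau\ge\lambda p(x)$. If $S$ fails the test, it follows that $F_\lambda(x)\le\Phi(x)+\tau\le F_\lambda(\bar x)$, so the algorithm has already stopped.

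For the second claim we use the sampling argument of [6, 7]. Write $\Gamma=\gamma_0+\mathcal L$, where $\mathcal L$ is a linear subspace. The function $\Phi(y)-\langle\gamma_0,y\rangle$ depends only on the orthogonal projection of $y$ onto $\mathcal L$. The objective of (9) is therefore a function of a linear image of $(y,\tau')$ in $\mathbb R^{m+1}$.

Draw one more set $B_{r+1}$ and consider (9) for all $r+1$ sets. By Carathéodory's theorem, at most $m+2$ of them suffice to attain the optimal value. Hence at most $m+2$ of the draws have the property that deleting that draw raises the value. The last draw has this property with probability $\mathbb Ef$. By exchangeability, $\mathbb Ef\le(m+2)/(r+1)=1/2$. $\square$

**Theorem 2.** *For every closed proper convex $p$ with $p(0)<\infty$, Algorithm 2 returns a point $x$ with $\|R_\lambda(x)\|\le\epsilon$. The expected number of rounds is at most $\log_2|\mathcal C_0|+3$. Each round involves at most $s\lceil2+2m\ln(1+8GD/\nu)\rceil$ features in variant (A), and at most $(2m+3)s$ features in variant (B).*

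*Proof.* The size bounds follow from $|I|\le rs$. Let $T$ be the number of rounds, and let $\mathcal C_t$ be the family after $t$ unsuccessful rounds. By Proposition 4, $S\in\mathcal C_t$ whenever $T>t$, and

$$\Pr(T>t)\le\mathbb E\big[|\mathcal C_t|\,\mathbf 1_{\{T>t\}}\big]\le2^{-t}|\mathcal C_0|.$$

Summing $\min\{1,2^{-t}|\mathcal C_0|\}$ over $t\ge0$ proves the claim. $\square$

**Remark 2.** For the elastic net with $\eta>0$, the support of the solution is $\{j\mid|\gamma_j|>\lambda\}$ for some $\gamma\in\Gamma$. There are at most $(2n+1)^m$ such sets. Taking those of size at most $s$ as $\mathcal C_0$ gives an exact solution in at most $m\log_2(2n+1)+3$ expected rounds, however large $s$ is.

**Remark 3.** Step 3 scans $\mathcal C$, which may have $\binom ns$ members. A polynomial-time replacement is unlikely in general. Given a set cover instance with sets $C_1,\dots,C_n$, take $\Phi(x)=\frac12(x_0-1)^2$, so that $m=1$. Let $p$ be the indicator function of

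$$\Big\{x\in[0,1]^{n+1}\ \Big|\ \sum_{j:\,u\in C_j}x_j\ge x_0\ \text{ for every element }u\Big\}.$$

After the index $0$ is removed, the supports of the solutions are exactly the covers. A solution with $O(ms)$ nonzeros would therefore approximate set cover within a constant factor, which is NP-hard [15].

## 4 Limitations of violation-based and deterministic rules

A *rule of size $r$* chooses sets $I_1,I_2,\dots$ with $|I_t|\le r$. After choosing $I_t$, it receives the restriction of $F_\lambda$ to these features and an exact reduced solution, selected using that restriction only. It *succeeds* when a reduced solution solves $(\mathrm P_\lambda)$. We consider two kinds of additional feedback.

**Proposition 5.** *Suppose that a possibly randomized rule of size $r$ is told, in addition, only which features outside $I_t$ violate the KKT condition. For every $T$, there is an elastic net problem with $m=s=1$ on which it succeeds within $T$ rounds with probability at most $Tr/n$.*

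*Proof.* For $j^*\in[n]$, take

$$\Phi(x)=\tfrac12\Big(x_{j^*}+\sum_{j=1}^nx_j-2\Big)^2,\qquad\lambda p(x)=\|x\|_1+\tfrac12\|x\|^2.$$

At $\frac35e_{j^*}$, the vector $-\nabla\Phi$ has the entry $8/5$ at $j^*$ and $4/5$ elsewhere. This point satisfies the KKT condition and is the unique solution.

If $j^*\notin I_t$, the reduced solution equals $1/(|I_t|+1)$ on all of $I_t$. At that point every entry of $-\nabla\Phi$ exceeds $1$, so every omitted feature is a violator. The feedback is therefore independent of $j^*$ until $j^*$ is chosen.

Fix the random choices of the rule. Under this feedback, its first $T$ sets cover at most $Tr$ indices. Averaging over a uniformly random $j^*$ proves the claim. $\square$

**Proposition 6.** *Suppose that a deterministic rule of size $r$ is told, in addition, the full gradient at each reduced solution. If $Tr<n$, there is a least squares exclusive lasso problem with $l=s=1$ and $m\le T+1$ on which it does not succeed within $T$ rounds.*

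*Proof.* Put $J_t=I_t\setminus(I_1\cup\dots\cup I_{t-1})$ and

$$\Phi(x)=\tfrac12\Big(\sum_{j=1}^nx_j-2\Big)^2+\tfrac12\sum_{t=1}^T\Big(\sum_{j\in J_t}x_j\Big)^2,\qquad\lambda p(x)=\tfrac12\|x\|_1^2.$$

At points supported on $I_t$, the terms for $J_{t+1},\dots,J_T$ vanish together with their gradients. The feedback in round $t$ thus depends only on $I_1,\dots,I_t$, and the construction is not circular.

With $a=\sum_jx_j$, we have $F_\lambda(x)\ge\frac12(a-2)^2+\frac12a^2\ge1$. The value $1$ is attained at $e_j$ for any $j\notin I_1\cup\dots\cup I_T$. Equality requires both $a=1$ and $\sum_{j\in J_t}x_j=0$ for all $t$. This is impossible for a point supported on $I_1\cup\dots\cup I_T$. $\square$

On the instances of Proposition 5, harmonic sieving needs reduced problems of constant size and $O(\log n)$ expected rounds. For $m=\lceil n^{1/3}\rceil$, Proposition 6 shows that a deterministic rule of size $n^{2/3}$ can need $m$ rounds. On the same instances, Theorem 1 with $\beta=n^{1/6}$ gives size $O(\sqrt n)$ and $O(1)$ expected rounds.

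## 5 Conclusion

We have replaced the finite termination guarantee of adaptive sieving by explicit bounds on the size and the number of the reduced problems. For symmetric regularizers, harmonic sieving attains them with one sort per round. The sizes do not depend on the number of features, and the bound on the number of working sets depends on the grid only through the changes of support. For arbitrary convex regularizers, bounds of a similar form hold at each grid point, at the price of enumerating supports.

The size bound of Theorem 1 is informative when $s(m+l)$ is much smaller than $n$. We have not optimized its constants or tested the methods numerically. It remains open whether the product $s(m+l)$ can be replaced by a sum.
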